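# Unique factorization of hierarchical nonparametric priors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stacking discrete random probability measures, each serving as the base measure of the next, is a standard way of building priors outside the Gibbs–type family. Two classical identities allow adjacent levels of such a hierarchy to be merged: Pitman's coagulation formula and the absorption of a stable level. We prove that there are no others. The depth is unrestricted, and the levels may be Dirichlet processes, Pitman–Yor processes, or normalized completely random measures whose Lévy intensities are arbitrary apart from a power–law tail condition. Once the two mergers have been carried out, the law of the partition induced by one exchangeable sequence determines the number of levels, their order, their parameters and every Lévy intensity up to scale. The key tool is an inversion formula that recovers the Laplace exponent at the root from the number of clusters, with no knowledge of the lower levels. We also establish what can be learned from a single realization. Two hierarchies of Dirichlet, Pitman–Yor and generalized gamma levels are either equivalent or singular, and the growth of the number of clusters decides which.

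**Keywords:** Bayesian nonparametrics; coagulation; completely random measure; hierarchical process; identifiability; Pitman–Yor process; random partition

## 1 Introduction

A construction that produces nonparametric priors raises two basic questions: whether the resulting priors are new, and whether their ingredients can be recovered from them. For Gibbs–type priors, reviewed in De Blasi *et al.* (2015), the representation of Gnedin & Pitman (2005) answers both. This paper addresses them for hierarchical processes.

Let $\mathbb X$ be a Polish space, let $P_0$ be a non–atomic probability measure on it, and suppose that $X_i\,|\,\tilde p\overset{\rm iid}{\sim}\tilde p$ for $i\ge1$. A hierarchical prior of depth $L$ sets $\tilde p=\tilde p_L$, where

$$\tilde p_0=P_0,\qquad \tilde p_\ell\,|\,\tilde p_{\ell-1}\sim A_\ell(\tilde p_{\ell-1}),\quad \ell=1,\dots,L. \tag{1}$$

Each $A_\ell(P)$ is the law of a normalized random measure with independent increments (NRMI), or of a Pitman–Yor process, with base measure $P$. Such models were introduced for grouped data by Teh *et al.* (2006), and deep versions are used in language modeling (Wood *et al.*, 2011).

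Camerlenghi *et al.* (2018) proposed (1), with $L=2$, as a way of leaving the Gibbs–type framework for a single exchangeable sequence. They derived its partition structure and posterior distribution, and fitted a four–parameter version to genomic data. They also noted that the hierarchy sometimes collapses to one level, and that the only Gibbs–type cases known to them come from an identity of Pitman (1999). These collapses are instances of a broader problem: *when do two hierarchies define the same prior?*

Uniqueness is not to be expected on general grounds. If the intermediate measures are left unnormalized, as in Catalano & Del Sole (2025), the law of $\tilde p$ depends only on the composition $\psi_1\circ\cdots\circ\psi_L$ of the Laplace exponents, which can have a continuum of decompositions. If arbitrary exchangeable partitions are allowed as levels, Pitman–Yor processes have further factorizations (Dong *et al.*, 2006).

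We show that the normalized hierarchy (1) is nevertheless rigid. Under a power–law condition on the Lévy intensities, every identity between two hierarchies, of any depths, follows from two classical merging rules (Theorem 2). One random partition therefore encodes an arbitrary finite sequence of Lévy measures, together with their order. The proof is based on an explicit formula for the root of the hierarchy (Theorem 1). These statements concern the law of the partition. A single realization carries much less information, and Theorem 3 says exactly how much for the models in common use.

Earlier work mostly goes from the levels to the partition. Distribution theory and asymptotics for the number of clusters are in Camerlenghi *et al.* (2019), Bassetti *et al.* (2020) and Favaro *et al.* (2025). Identities for coagulation are in Pitman (1999), Bertoin & Pitman (2000), Dong *et al.* (2006) and James (2025). In the converse direction, the closest result we know is that of Catalano & Lavenant (2023): a single normalized completely random measure with finite mean determines its intensity up to scale. We are not aware of a published uniqueness theorem for (1) at arbitrary depth, even when all levels are Pitman–Yor.

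Section 2 fixes the class of levels and recalls the merging rules. Section 3 contains the inversion formula, the factorization theorem and their consequences. Section 4 deals with learning from one sequence. All proofs are in the Appendix.

## 2 Discrete random measures and their hierarchies

### 2.1 Levels

A *level* $A$ is the law of a ranked sequence of random weights $(q_i)_{i\ge1}$ summing to one. For a probability measure $P$, we write $A(P)$ for the law of $\sum_i q_i\delta_{Z_i}$, where the $Z_i$ are iid from $P$ and independent of the weights.

Let $(J_i)$ be the points of a Poisson process on $(0,\infty)$ with an infinite intensity measure $\rho$ such that $\int\min\{1,s\}\rho(\mathrm ds)<\infty$. Put

$$T=\sum_iJ_i,\qquad \psi(u)=\int_0^\infty(1-\mathrm e^{-us})\,\rho(\mathrm ds).$$

The weights $J_i/T$ define a homogeneous NRMI (Regazzini *et al.*, 2003), denoted by $\mathrm{NRMI}(\psi)$. The usual total mass parameter is absorbed in $\rho$. We call the NRMI *regular of index* $\sigma\in(0,1)$ if $\psi(u)/u^\sigma$ is bounded on $(0,\infty)$ and has a positive limit as $u\to\infty$. Rescaling the jumps does not change the weights, so we always fix the scale by requiring

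$$\lim_{u\to\infty}\psi(u)/u^\sigma=1. \tag{2}$$

By Karamata's Tauberian theorem (Bingham *et al.*, 1987, Section 1.7), regularity means that $s^\sigma\rho(s,\infty)$ is bounded and has a positive limit as $s\downarrow0$. No density or smoothness is required. The stable, inverse Gaussian, generalized gamma and stable–beta intensities with $\sigma>0$ are all regular.

We write $\mathrm{PY}(\sigma,\theta)$, with $0\le\sigma<1$ and $\theta>-\sigma$, for the Pitman–Yor level, and $\mathrm D(c)=\mathrm{PY}(0,c)$ for the Dirichlet level. For $\sigma>0$, the level $\mathrm{PY}(\sigma,\theta)$ is obtained from the stable jumps, with $\psi(u)=u^\sigma$, by a change of measure proportional to $T^{-\theta}$ (Pitman & Yor, 1997).

Let $\mathscr C$ consist of the regular NRMIs and all Pitman–Yor levels, with $\mathrm{NRMI}(u^\sigma)$ and $\mathrm{PY}(\sigma,0)$ identified. Each $A\in\mathscr C$ has an index $\sigma_A$ and a parameter $\theta_A$, where $\theta_A=0$ for a regular NRMI and $\theta_A=c$ for $\mathrm D(c)$. If $\sigma_A>0$ it also has an exponent $\psi_A$, where $\psi_A(u)=u^\sigma$ for $\mathrm{PY}(\sigma,\theta)$.

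### 2.2 Hierarchies and merging rules

We represent (1) by the *word* $W=A_1\cdots A_L$, with letters in $\mathscr C$, and call $A_1$ its *root*. The empty word stands for $\tilde p=P_0$. We write $W\equiv W'$ if two words give the same law to $\tilde p$. Since $P_0$ is non–atomic, this holds if and only if they give the same law to the partition of $\mathbb N$ induced by ties among the $X_i$.

For a word $AV$, this partition is generated by coagulation (Bertoin, 2006; Camerlenghi *et al.*, 2018). One draws a partition from $V$ and then merges its blocks, listed in order of appearance, according to an independent partition from $A$. If $K_n$ denotes the number of distinct values among $X_1,\dots,X_n$, then

$$K^{AV}_n=K^A_{K^V_n},\qquad n\ge 0, \tag{3}$$

where the sequences $K^A$ and $K^V$ are independent and $K_0=0$.

The two merging rules are, for $s\in(0,1)$,

$$\mathrm{NRMI}(\psi)\;\mathrm{PY}(s,0)\equiv \mathrm{NRMI}\big(u\mapsto\psi(u^s)\big), \tag{4}$$

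$$\mathrm{PY}(\sigma,\theta)\;\mathrm{PY}(s,s\theta)\equiv \mathrm{PY}(s\sigma,s\theta). \tag{5}$$

Rule (4) is subordination: rescaling the base measure of a stable random measure only rescales its jumps, so the intermediate normalization has no effect. Rule (5), which includes $\sigma=0$, is due to Pitman (1999). For regular $\psi$, both right–hand sides belong to $\mathscr C$.

Accordingly, a pair $(A,B)$ of letters is *mergeable* if $B=\mathrm{PY}(s,s\theta_A)$ for some $s\in(0,1)$. A word is *reduced* if no two consecutive letters form a mergeable pair. Each merger shortens the word, so every word can be brought to a reduced one without changing the prior.

### 2.3 The number of clusters

Let $d$ be the number of Dirichlet letters of $W$. Let $\alpha$ be the product of the indices of the letters preceding the first Dirichlet letter, or of all letters if $d=0$. An empty product equals one. Define

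$$g(t)=\{\mathcal L_d(t)\}^\alpha,\qquad \mathcal L_0(t)=t,\quad \mathcal L_{j+1}(t)=\log\{1+\mathcal L_j(t)\}.$$

A subscript will indicate the word when needed. The following fact is essentially known (Camerlenghi *et al.*, 2018, 2019; Bassetti *et al.*, 2020).

**Proposition 1.** *For every word, $K_n/g(n)\to\Delta$ almost surely, where $0<\Delta<\infty$. If $W=\mathrm D(c)V$, then $\Delta$ is the constant $c\,\alpha_V$.*

In particular, the prior determines $(d,\alpha)$. The word is empty if and only if $(d,\alpha)=(0,1)$, and a nonempty word has a Dirichlet root if and only if $\alpha=1$.

## 3 Identifiability of hierarchical processes

### 3.1 Recovering the root

Let the observations arrive at the times of an independent Poisson process of unit rate, and let $K(t)$ be the number of distinct values seen by time $t$. Define

$$K^*(\lambda)=K\big(g^{-1}(\lambda/\Delta)\big),\qquad\lambda\ge0. \tag{6}$$

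This is the number of clusters in the random time scale for which $K^*(\lambda)/\lambda\to1$ almost surely. Its law depends only on the prior, and not on the word used to represent it.

**Theorem 1.** *Let $W$ be a word whose root has index $\sigma>0$ and exponent $\psi$.*

*(i) For all sufficiently large $\lambda$,*

$$\lim_{z\to\infty}\frac1z\log\mathbb E\big[z^{K^*(\lambda)}\big]=\psi(\lambda^{1/\sigma}). \tag{7}$$

*(ii) If the root is $\mathrm{PY}(\sigma,\theta)$, then for all sufficiently large $k$,*

$$\lim_{n\to\infty}\frac{\log\mathbb P[K_k=K_n=k]}{\log g(n)}=-k-\frac\theta\sigma. \tag{8}$$

The right–hand sides do not involve the lower levels. Moreover, (7) is an exact identity at fixed $\lambda$. Since $\psi$ is analytic on $(0,\infty)$, it determines the whole function $\lambda\mapsto\psi(\lambda^{1/\sigma})$, and so carries information on jumps of all sizes.

The idea behind (7) is the following. For a single NRMI, $K^*(\lambda)$ is exactly Poisson with mean $\psi(\lambda^{1/\sigma})$. Lower levels destroy this, because the number of draws they send to the root is not Poisson. The weight $z^{K^*(\lambda)}$, however, favours realizations in which the total mass at the root is large. The lower levels are then run for a long time, and on the exponential scale their output becomes Poisson again.

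### 3.2 Unique factorization

We can now state the main result.

**Theorem 2.** *Let $A_1\cdots A_L$ and $A'_1\cdots A'_{L'}$ be reduced words. If they define the same prior, then $L=L'$ and $A_\ell=A'_\ell$ for every $\ell$, in the sense that their indices, parameters and exponents coincide.*

Thus two hierarchies define the same prior if and only if (4) and (5) reduce them to the same word. In algebraic terms, these rules are a complete set of relations for the semigroup generated by $\mathscr C$ under coagulation. The non–stable regular NRMIs generate a free semigroup. A first consequence is that depth is never redundant, apart from the two rules.

**Corollary 1.** *The prior of a reduced word of depth $L$ cannot be represented by any word of smaller depth.*

The second consequence concerns grouped data. One would often like to fix the marginal prior of each group and then tune the dependence between groups. In hierarchical models this is possible only through (4) or (5).

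**Corollary 2.** *Let $\tilde q\sim A(P_0)$ and $\tilde p^{(1)},\dots,\tilde p^{(m)}\,|\,\tilde q\overset{\rm iid}{\sim}B(\tilde q)$, where $A,B\in\mathscr C$ and $(A,B)$ is not mergeable. Any model of this form with the same marginal law for $\tilde p^{(1)}$ has the same levels, and hence the same joint law.*

For parametric hierarchies, samples of a fixed finite size are enough.

**Corollary 3.** *For every $L$ there is an integer $n_L$ such that distinct reduced words of at most $L$ Pitman–Yor letters, Dirichlet letters included, give distinct laws to the partition of $X_1,\dots,X_{n_L}$.*

**Example 1.** The hierarchical Pitman–Yor process of Camerlenghi *et al.* (2018) is $\mathrm{PY}(\sigma_0,\theta_0)\,\mathrm{PY}(\sigma,\theta)$, with $\sigma,\sigma_0\in(0,1)$. Its law determines all four parameters if and only if $\theta\ne\sigma\theta_0$. A word of Dirichlet letters is always reduced. Hence a hierarchical Dirichlet process determines its depth and the ordered list of its concentration parameters.

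**Example 2.** The generalized gamma exponents $\psi_{\sigma,\beta}(u)=(u+\beta)^\sigma-\beta^\sigma$ satisfy $\psi_{\sigma,1}\circ\psi_{\sigma',1}=\psi_{\sigma\sigma',1}$. Without intermediate normalization, hierarchies with $\beta=1$ therefore collapse to one level. In (1), by contrast, every word of such letters with $\beta_\ell>0$ is reduced, and its $2L$ parameters are all identified.

## 4 Learning from a single sequence

Distinct priors need not be distinguishable from one realization, even an infinite one. Write $W\approx W'$ if the laws of the ranked weights of $\tilde p$ under the two words are mutually absolutely continuous. The laws of $(X_i)_{i\ge1}$ are then mutually absolutely continuous as well.

Call a letter *tame* if it is Dirichlet or if $A\approx\mathrm{PY}(\sigma_A,0)$. All Pitman–Yor and generalized gamma letters are tame, since for $\sigma>0$ they come from stable jumps through densities proportional to $T^{-\theta}$ and $\mathrm e^{-\beta T}$.

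**Theorem 3.** *Let $W$ and $W'$ be nonempty words of tame letters. Suppose that $(d,\alpha)=(d',\alpha')$ and, in case $\alpha=1$, that $\Delta=\Delta'$. Then $W\approx W'$. In every other case the two laws of $(X_i)_{i\geq1}$ are mutually singular.*

The case $d=0$ follows directly from (5) and the definition of tameness. The substance of the theorem lies in the Dirichlet letters below the root.

An estimator that converges in probability under one law has the same limit under any equivalent law. Hence a feature of a tame hierarchy can be estimated consistently from one sequence only if it is a function of $d$, $\alpha$ and, for a Dirichlet root, $\Delta$. All of these can be read off the growth of $K_n$. Theorem 3 also tells when a hierarchy leaves the Gibbs–type family in a way that one sequence can detect with certainty.

**Corollary 4.** *Let $W$ be a nonempty word of tame letters. If no letter below the root is Dirichlet, then $W$ is equivalent to a single Pitman–Yor or Dirichlet process. Otherwise it is singular with respect to every Gibbs–type prior.*

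**Remark 1.** In the model of Example 1, only functions of $\sigma\sigma_0$ can be estimated consistently from one sequence. By Blackwell & Dubins (1962), its conditional law for the whole future merges in total variation with that of $\mathrm{PY}(\sigma\sigma_0,0)$, almost surely under either model. For such data, the additional flexibility of the hierarchy is a finite–sample effect.

## 5 Concluding remarks

Within $\mathscr C$, the hierarchical construction loses no information beyond (4) and (5). Every further level that cannot be merged gives a new prior, and the marginal law of one group fixes the dependence between groups. For the usual parametric levels, on the other hand, one sequence reveals only the growth of its number of clusters.

Some restriction on the levels is needed for Theorem 2, in view of Dong *et al.* (2006), but we do not know whether regularity can be dropped for NRMIs. The proof does not cover intensities of index zero other than the gamma one, exponents with a non–convergent slowly varying factor, or large jumps heavier than those of the stable intensity of the same index. For the first of these the obstacle is that $\Delta$ carries no information on the total mass at the root, on which (6) relies. Mixtures over hyperparameters are also outside the scope of the theorem.

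## A Appendix

Throughout, $C$ denotes a finite positive constant that may change from line to line, and $\xi_\mu$ is a Poisson variable with mean $\mu$. We use the marking and mapping theorems and the Mecke formula for Poisson processes (Last & Penrose, 2017). The Poissonization below is classical; see Karlin (1967), Pitman (2003) and James *et al.* (2009).

### A.1 Proof of Proposition 1

Let $A$ be a letter of index $\sigma>0$, with exponent $\psi$ and parameter $\theta$. Let $\mathbb P^0$ be the law under which $J=(J_i)$ is Poisson with intensity $\rho$. The law of the jumps of $A$ has density

$$w(T)=T^{-\theta}/\,\mathbb E^0[T^{-\theta}]$$

with respect to $\mathbb P^0$. Here $w=1$ unless $\rho$ is stable. Since $\theta>-\sigma$, we always have $w(T)\in L^p(\mathbb P^0)$ for some $p>1$.

Draw atoms with probabilities $J_i/T$ at the times of a unit Poisson process. Let $M_v$ be the number of draws up to time $vT$, and let $H_v=K^A_{M_v}$ be the number of atoms hit. Given $J$, atom $i$ is hit at rate $J_i$ in the scale $v$, independently of the others. Thus, under $\mathbb P^0$, $(H_v)$ is a Poisson process with mean function $\psi$. By (2), $H_v/v^\sigma\to1$, and also $M_v/(vT)\to1$. Hence $K^A_n\sim(n/T)^\sigma$ almost surely under $\mathbb P^0$, and so under $\mathbb P$.

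For $A=\mathrm D(c)$, the variable $K^A_n$ is a sum of independent Bernoulli variables with means $c/(c+i)$, $0\le i<n$. Hence $K_n^A\sim c\log n$ almost surely.

The empty word has $K_n=n$, and the result follows by induction from (3). If $W=AV$ with $\sigma_A=\sigma>0$, then $g_W=g_V^\sigma$ and $\Delta_W=(\Delta_V/T)^\sigma$. If $A=\mathrm D(c)$, then $g_W=\log(1+g_V^{1/\alpha_V})$ and $\Delta_W=c\,\alpha_V$. □

These formulas give two recursions for (6). If the root has positive index, then

$$K_W^*(u^\sigma)=K^A_{K_V^*(uT)}, \tag{9}$$

where the process $K_V^*$ is independent of $(J,K^A)$. If the root is $\mathrm D(c)$, then

$$K_W^*(\lambda)=K^A_{K_V(t)},\qquad\text{where}\quad g_V(t)=\big(\mathrm e^{\lambda/(c\alpha_V)}-1\big)^{\alpha_V}. \tag{10}$$

### A.2 Estimates for one level

**Lemma 1.** *Let $A$ be a letter of index $\sigma>0$.*

*(a) For $v\ge0$ and $z\ge1$, $\ \mathbb E[z^{H_v}]\le z\,\mathrm e^{(z-1)\psi(v)}$.*

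*(b) For fixed $v,t>0$, $\ \limsup_{z\to\infty}z^{-1}\log\mathbb E[z^{H_v};\,T\le t]\le0$.*

*(c) There are constants $R$, $C$ and $v_0\ge1$ such that, for every $\lambda_0>0$,*

$$\mathbb E[z^{H_v};\,M_v\le RvT,\ vT\ge\lambda_0]\ge(zv)^{-C}\mathrm e^{(z-1)\psi(v)}$$

*whenever $z\ge1$, $v\ge v_0$ and $zv$ is large enough.*

*(d) There are $s_0>0$ and $C$ such that $\mathbb E\exp(sK^A_n)\le C\exp(Cs^{1/\sigma}n)$ for $0<s\le s_0$ and $n\ge0$.*

*(e) For $b\in(0,1)$ and every sufficiently large $k$, there is $C$ such that*

$$\mathbb P[K^A_k=k,\ K^A_n\le y]\le C\,(y/n^\sigma)^{bk},\qquad n\ge k,\ y>0.$$

*Proof.* Mark each jump with its number of hits up to time $vT$. Under the probability measure

$$\mathbb Q=z^{H_v}\mathrm e^{-(z-1)\psi(v)}\,\mathbb P^0,$$

the marked jumps are again Poisson, with the intensity of the hit jumps multiplied by $z$. The intensity of $J$ then lies between $\rho$ and $z\rho$. When $\rho$ is stable, the $\mathbb Q$–law of $T$ therefore lies stochastically between the $\mathbb P^0$–laws of $T$ and $z^{1/\sigma}T$.

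(a) We have $\mathbb E[z^{H_v}]=\mathrm e^{(z-1)\psi(v)}\mathbb E_{\mathbb Q}[w(T)]$. The last expectation is at most $\max\{1,z^{-\theta/\sigma}\}\le z$.

(b) On $\{T\le t\}$, at most $t/\delta$ jumps exceed $\delta$. Applying the same change of measure only to the jumps in $(0,\delta]$ gives

$$\mathbb E[z^{H_v};\,T\le t]\le z^{t/\delta}\exp\Big\{zv\int_{(0,\delta]} s\,\rho(\mathrm ds)\Big\}\max\{1,w(t)\}.$$

Here we used that the change of measure increases $T$ stochastically, which handles $\theta\ge0$, and that $w(T)\le w(t)$ on $\{T\le t\}$ when $\theta<0$. Let $z\to\infty$ and then $\delta\downarrow0$.

(c) Under $\mathbb Q$, $H_v$ is Poisson with mean $z\psi(v)$. The number $H'$ of hit jumps larger than $1/v$ is Poisson with mean at least $z(1-\mathrm e^{-1})\rho(1/v,\infty)$. By regularity, this is at least $\kappa z\psi(v)$ for some $\kappa>0$ and all $v\ge v_0$.

Let $zv\to\infty$ with $z\ge1$ and $v\ge v_0$, so that $z\psi(v)\to\infty$. With $\mathbb Q$–probability tending to one,

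$$H_v\le2z\psi(v),\qquad vT\ge H'\ge\kappa z\psi(v)/2\ge\max\{1,\lambda_0\}.$$

When $\rho$ is stable, also $T\le(zv)^{2/\sigma}$ with probability tending to one. On these events $w(T)\ge(zv)^{-C}$.

A hit jump $J_i$ has on average $vJ_i/(1-\mathrm e^{-vJ_i})\le1+vJ_i$ hits. Given the jumps and the set of those that are hit, the mean of $M_v$ is therefore at most $H_v+vT$. On the events above this is at most $(1+4/\kappa)vT$. With $R=2+8/\kappa$, Markov's inequality gives $M_v\le RvT$ with conditional probability at least $1/2$. The claim follows after enlarging $C$.

(d) Choose $C_0$ and $C_1$ so that $u^\sigma/2-C_1\le\psi(u)\le C_0u^\sigma$ for all $u$. For $m\ge1$, $v>0$ and $0<\eta\le1/2$,

$$\mathbb P^0[K^A_n\ge m]\le\mathbb P^0[H_v\ge m]+\mathbb P^0[M_v<n]\le\big(\mathrm e\,\psi(v)/m\big)^m+(1-\eta)^{-n}\mathrm e^{-\psi(\eta v)},$$

because $\mathbb E^0(1-\eta)^{M_v}=\mathrm e^{-\psi(\eta v)}$. Take $v^\sigma=m/(\mathrm e^3C_0)$ and $\eta^\sigma=4\mathrm e^3C_0s$, with $s$ small. The bound is then at most $C\exp(2\eta n-2sm)$. Consequently

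$$\mathbb E^0\mathrm e^{sK^A_n}\le1+\sum_{m\ge1}s\,\mathrm e^{sm}\,\mathbb P^0[K^A_n\ge m]\le C\mathrm e^{2\eta n}.$$

This is the claim under $\mathbb P^0$, and Hölder's inequality transfers it to $\mathbb P$.

(e) Given $J$, the probability of $\{K^A_k=k\}$ is $T^{-k}\sum J_{i_1}\cdots J_{i_k}$, where the sum runs over distinct indices. For real $r<k\sigma$, the Mecke formula gives

$$\mathbb E^0[T^r;\,K^A_k=k]=\frac1{\Gamma(k-r)}\int_0^\infty u^{k-r-1}\psi'(u)^k\mathrm e^{-\psi(u)}\,\mathrm du<\infty,$$

since $u\psi'(u)\le\psi(u)\le C_0u^\sigma$. Fix $b'\in(b,1)$ and take $k$ so large that $\sigma b'k-\theta<\sigma k$. Then $\mathbb E[T^{\sigma b'k};K^A_k=k]<\infty$.

It suffices to consider large $n$ and $1\le y\le n^\sigma$. Suppose first that $y\ge\log^2n$, and put $v^\sigma=4y$, so that $\psi(v)\ge2y$. We have

$$\{K_n^A\le y\}\subset\{H_v\le y\}\cup\{M_v>n,\ vT\le n/2\}\cup\{T>n/(2v)\}.$$

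By Poisson tail bounds and Hölder's inequality, the first two events have probability smaller than any power of $1/n$, uniformly in $y$. Markov's inequality for the third gives

$$\mathbb P[K^A_k=k,\ K^A_n\le y]\le C(y/n^\sigma)^{b'k}.$$

For $1\le y<\log^2n$, use this bound at $y=\log^2n$, where it is at most $Cn^{-\sigma bk}$. □

### A.3 Estimates for a hierarchy

Consider the following properties of a word.

**(P1)** For every $\varepsilon>0$ there is $C$ such that $\log\mathbb E[z^{K^*(\lambda)}]\le(1+\varepsilon)\lambda(z-1)+Cz$ for all $\lambda\ge0$ and $z\ge1$.

**(P2)** For every $z\ge1$, $\ \lambda^{-1}\log\mathbb E[z^{K^*(\lambda)}]\to z-1$ as $\lambda\to\infty$.

**(P3)** There is $C\ge1$ such that $\mathbb E\exp\{K(t)/(C(1+g(t)))\}\le C$ for all $t\ge0$.

**(P4)** For $b\in(0,1)$ and every sufficiently large $k$, there is $C$ such that $\mathbb P[K_k=k,\,K_n\le y]\le C(y/g(n))^{bk}$ for all $n\ge k$ and $y>0$.

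The first two allow $K^*(\lambda)$ to be replaced by a Poisson variable inside monotone functions.

**Lemma 2.** *Assume (P1) and (P2), and let $\varepsilon\in(0,1/2]$. There is $C_\varepsilon\ge1$ such that, for all nondecreasing $F\ge0$ and all $\lambda\ge0$,*

$$\mathbb EF(K^*(\lambda))\le C_\varepsilon\,\mathbb EF\big(\xi_{(1+\varepsilon)\lambda+C_\varepsilon}\big). \tag{11}$$

*Moreover, for every $R>0$ there is $\lambda_0$ such that, for all such $F$ and all $\lambda\ge\lambda_0$,*

$$\mathbb EF(K^*(\lambda))\ge\tfrac12\,\mathbb E\big[F(\xi_{(1-\varepsilon)\lambda});\ \xi_{(1-\varepsilon)\lambda}\le R\lambda\big]. \tag{12}$$

*Proof.* By summation by parts, it suffices to compare the probabilities of being at least $m$, for integers $m\ge1$. For (12), only $m\le R\lambda$ is needed.

Put $\mu=(1+\varepsilon)\lambda+C$, with $C$ as in (P1), and $\mu'=(1+\varepsilon)\mu$. If $m\le\mu'$, then $\mathbb P[\xi_{\mu'}\ge m]\ge\mathbb P[\xi_m\ge m]\ge1/2$. If $m>\mu'$, then (P1) with $z=m/\mu$ and Stirling's bound give

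$$\mathbb P[K^*(\lambda)\ge m]\le\mathrm e^{C-\mu}\Big(\frac{\mathrm e\mu}m\Big)^m,\qquad \mathbb P[\xi_{\mu'}=m]\ge\frac{\mathrm e^{-\mu'}}{\mathrm e\sqrt m}\Big(\frac{\mathrm e\mu'}m\Big)^m.$$

The ratio of the first bound to the second is at most

$$\mathrm e^{C+1}\sqrt m\,\exp\big[-m\{\log(1+\varepsilon)-\varepsilon/(1+\varepsilon)\}\big],$$

which is bounded in $m$. Applying this with $\varepsilon/3$ in place of $\varepsilon$ proves (11).

For (12), recall that $K^*(\lambda)/\lambda\to1$ almost surely. Hence $\mathbb P[K^*(\lambda)\ge m]\ge1/2$ for $m\le(1-\varepsilon/2)\lambda$ and large $\lambda$.

Let $I_a(x)=x\log(x/a)-x+a$ for $x\ge a$, and $I_a(x)=0$ otherwise. The one–sided Gärtner–Ellis theorem (Plachky & Steinebach, 1975) states that (P2) implies

$$\lambda^{-1}\log\mathbb P[K^*(\lambda)\ge x\lambda]\to-I_1(x)$$

for $x>1$. By monotonicity in $x$ and continuity of $I_1$, this holds for all $x$, uniformly on compact sets. On the other hand, $\mathbb P[\xi_{(1-\varepsilon)\lambda}\ge x\lambda]\le\exp\{-\lambda I_{1-\varepsilon}(x)\}$, and $I_{1-\varepsilon}(x)>I_1(x)$ for $x>1-\varepsilon$. Thus, for large $\lambda$, we have $\mathbb P[K^*(\lambda)\ge m]\ge\mathbb P[\xi_{(1-\varepsilon)\lambda}\ge m]$ whenever $(1-\varepsilon/2)\lambda\le m\le R\lambda$. □

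Now let $W=AV$, where $A$ has index $\sigma>0$ and $V$ satisfies (P1) and (P2). Condition on $J$ in (9), and apply Lemma 2 to $V$ with

$$\lambda=uT,\qquad F(m)=\mathbb E\big[z^{K^A_m}\,\big|\,J\big].$$

Note that $F(m+m')\le z^{m'}F(m)$, and that the conditional mean of $F(\xi_{vT})$ is $\mathbb E[z^{H_v}|J]$. From (11) we obtain

$$\mathbb E\big[z^{K_W^*(u^\sigma)}\,\big|\,J\big]\le C_\varepsilon\,\mathrm e^{C_\varepsilon(z-1)}\,\mathbb E\big[z^{H_{(1+\varepsilon)u}}\,\big|\,J\big], \tag{13}$$

$$\mathbb E\big[z^{K_W^*(u^\sigma)}\,\big|\,J\big]\le C_\varepsilon\,\mathbb E\big[z^{H_{(1+2\varepsilon)u}}\,\big|\,J\big]\qquad\text{on }\{\varepsilon uT\ge C_\varepsilon\}. \tag{14}$$

From (12) and Lemma 1(c), with $v=(1-\varepsilon)u$, we obtain

$$\mathbb E\big[z^{K_W^*(u^\sigma)}\big]\ge\tfrac12(zv)^{-C}\mathrm e^{(z-1)\psi(v)} \tag{15}$$

whenever $z\geq 1$, $v\ge v_0$ and $zv$ is large enough. The constant $v_0$ does not depend on $\varepsilon$.

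**Lemma 3.** *Every word satisfies (P1)–(P4).*

*Proof.* For the empty word, $K_n=n$ and $K^*(\lambda)=K(\lambda)$ is Poisson with mean $\lambda$, so all four properties hold. Let $W=AV$ and assume them for $V$.

*Root of index $\sigma>0$.* By (2), $\psi((1+\varepsilon)u)\le(1+2\varepsilon)u^\sigma+C$ for all $u$. Hence (13) and Lemma 1(a) give (P1). Letting $u\to\infty$ and then $\varepsilon\downarrow0$ in (15) gives the lower bound in (P2), and the upper bound follows from (P1).

By (3) and Lemma 1(d),

$$\mathbb E\exp\{sK_W(t)\}\le C\,\mathbb E\exp\{Cs^{1/\sigma}K_V(t)\}.$$

Take $s=\{C'(1+g_V(t))\}^{-\sigma}$ with $C'$ large. Since $(1+g_V)^\sigma\le1+g_W$, property (P3) follows.

The event $\{K^W_k=k\}$ is the intersection of $\{K^V_k=k\}$ and $\{K^A_k=k\}$. Lemma 1(e) therefore gives

$$\mathbb P[K^W_k=k,\ K^W_n\le y]\le Cy^{bk}\,\mathbb E\big[(K^V_n)^{-\sigma bk};\,K^V_k=k\big].$$

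Integrating (P4) for $V$ shows that

$$\mathbb E\big[(K^V_n)^{-r};\,K^V_k=k\big]\le C\,g_V(n)^{-r},\qquad0<r<bk. \tag{16}$$

Taking $r=\sigma bk$ proves (P4) for $W$.

*Root $\mathrm D(c)$.* In (10), put $x=g_V(t)$. Then $x\le\mathrm e^{\lambda/c}$, and $x\sim\mathrm e^{\lambda/c}$ as $\lambda\to\infty$. For $z>1$, $r=c(z-1)$ and any $B\ge1$,

$$\mathbb E\big[z^{K^A_m}\big]=\prod_{i=0}^{m-1}\Big(1+\frac r{c+i}\Big)\le z\exp\int_0^m\log\Big(1+\frac ry\Big)\mathrm dy\le z\,\mathrm e^r\Big(1+\frac mr\Big)^r\le z(\mathrm eB)^r\mathrm e^{m/B}.$$

Choose $B=C(1+x)$, with $C$ as in (P3) for $V$. Since $c\log(\mathrm eB)\le\lambda+C$, averaging over $m=K_V(t)$ gives (P1). As $\Delta_W$ is constant, (P3) follows from (P1) with $\log z=1/(1+g_W(t))$.

For fixed $z$, the product above is asymptotic to a positive multiple of $m^r$. By Proposition 1, $K_V(t)\ge x^{1-\varepsilon}$ with probability tending to one. This gives the lower bound in (P2).

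Finally, put $x=g_V(n)$. Chernoff's bound gives $\mathbb P[K^A_m\le(c/2)\log m]\le m^{-\delta}$ for some $\delta>0$ and all large $m$. Splitting according to whether $K^V_n\le\sqrt x$, and using (P4) for $V$, we get

$$\mathbb P\big[K^W_k=k,\ K^W_n\le(c/4)\log x\big]\le Cx^{-bk/2}+Cx^{-\delta/2}.$$

Since $\log x\sim\alpha_Vg_W(n)$, this is smaller than any power of $1/g_W(n)$. Thus (P4) holds for $1\le y\le(c/4)\log x$. For the other values of $y$, and for bounded $n$, it is trivial. □

### A.4 Proof of Theorem 1

Write $W=AV$. By Lemma 3, the bounds (13)–(16) are available.

(i) Fix $u\ge2v_0$ such that $\psi(u)\ge C_{1/2}$, where $C_{1/2}$ is the constant of Lemma 2 for $V$ and $\varepsilon=1/2$. All sufficiently large $u$ qualify. Letting $z\to\infty$ and then $\varepsilon\downarrow0$ in (15) gives

$$\liminf_{z\to\infty}z^{-1}\log\mathbb E\big[z^{K^*_W(u^\sigma)}\big]\ge\psi(u).$$

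For the upper bound, fix $\varepsilon$ and put $t=C_\varepsilon/(\varepsilon u)$. Use (14) on $\{T>t\}$, and use (13) with $1/2$ in place of $\varepsilon$ on $\{T\le t\}$. This gives

$$\mathbb E\big[z^{K^*_W(u^\sigma)}\big]\le C_\varepsilon\,\mathbb E\big[z^{H_{(1+2\varepsilon)u}}\big]+C_{1/2}\,\mathrm e^{C_{1/2}(z-1)}\,\mathbb E\big[z^{H_{3u/2}};\,T\le t\big].$$

By Lemma 1(a) and (b), the limit superior is at most $\max\{\psi((1+2\varepsilon)u),\,C_{1/2}\}$. Letting $\varepsilon\downarrow0$ proves (7) with $\lambda=u^\sigma$.

(ii) By the Pitman–Yor prediction rule, for $m\ge k$,

$$\mathbb P[K^A_k=K^A_m=k]=\mathbb P[K^A_k=k]\prod_{i=k}^{m-1}\frac{i-k\sigma}{i+\theta}.$$

This lies between two positive multiples of $m^{-r}$, where $r=\theta+k\sigma>0$. By (3), $\mathbb P[K^W_k=K^W_n=k]$ then lies between two positive multiples of $\mathbb E[(K^V_n)^{-r};K^V_k=k]$.

Fix $b\in(\sigma,1)$. For large $k$ we have $r<bk$, so (16) bounds this expectation by $Cg_V(n)^{-r}$. By Fatou's lemma,

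$$\liminf_{n\to\infty}\,g_V(n)^r\,\mathbb E\big[(K^V_n)^{-r};\,K^V_k=k\big]\ge\mathbb E\big[\Delta_V^{-r};\,K^V_k=k\big]>0.$$

The last inequality holds because every letter has infinitely many positive weights, so that $\mathbb P[K^V_k=k]>0$. Since $g_V^{\,r}=g_W^{\,k+\theta/\sigma}$, formula (8) follows. □

### A.5 Proof of Theorem 2

We first show that a common root can be cancelled:

$$AV\equiv AV'\quad\Longrightarrow\quad V\equiv V'. \tag{17}$$

Regard the law of the partition of $\{1,\dots,n\}$ as a row vector. The vector for $AV$ is the vector for $V$ multiplied by a matrix, whose $(\pi,\pi')$ entry is the probability that $A$ merges the blocks of $\pi$ into $\pi'$. This matrix is triangular with respect to refinement. Its diagonal entries are $\mathbb P[K^A_m=m]>0$, where $m$ is the number of blocks of $\pi$. It is therefore invertible, which proves (17).

Next, suppose that two nonempty words, not necessarily reduced, define the same prior, and let $A$ and $A'$ be their roots. Then one of the following holds:

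1. Both roots are Dirichlet.
2. Both are Pitman–Yor of positive index, and $\theta_A/\sigma_A=\theta_{A'}/\sigma_{A'}$.
3. Both are non–stable regular NRMIs, and $\psi_{A'}(u)=\psi_A(u^{\sigma_{A'}/\sigma_A})$ for all $u>0$.

Indeed, by Proposition 1, one root is Dirichlet if and only if the other is. If neither is, then (7) and analyticity give $\psi_A(\lambda^{1/\sigma_A})=\psi_{A'}(\lambda^{1/\sigma_{A'}})$ for all $\lambda>0$. If this function is the identity, both roots are Pitman–Yor and (8) gives case 2. Otherwise we are in case 3.

The rest of the argument follows the pattern of Levi's lemma for free semigroups (Levi, 1944). We use induction on $L$. If one of the two reduced words is empty, so is the other, by Proposition 1. Otherwise write them as $AV$ and $A'V'$.

Suppose that $A\ne A'$. Put $s=\theta_{A'}/\theta_A$ in case 1, and $s=\sigma_{A'}/\sigma_A$ in cases 2 and 3. In each case $s=1$ would force $A=A'$. After exchanging the two words if necessary, we may assume $s<1$. With $B=\mathrm{PY}(s,s\theta_A)$, rule (5) in cases 1 and 2, and rule (4) in case 3, give $A'\equiv AB$. By (17),

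$$V\equiv BV'.$$

Hence $V$ is nonempty. Apply the three alternatives to $V$ and $BV'$. Since $B$ is Pitman–Yor of positive index, so is the root $A_2$ of $V$, and

$$\theta_{A_2}/\sigma_{A_2}=\theta_B/\sigma_B=\theta_A.$$

This says that $(A,A_2)$ is mergeable, contradicting the assumption that $AV$ is reduced.

Therefore $A=A'$. By (17), $V\equiv V'$. Both words are reduced, and the induction hypothesis completes the proof. □

### A.6 Proof of Corollaries 1–3

A word of depth less than $L$ reduces to a word of depth less than $L$, so Corollary 1 follows from Theorem 2. In Corollary 2, a competing pair satisfies $A'B'\equiv AB$. It is not mergeable, by Corollary 1, and hence equals $(A,B)$ by Theorem 2.

For Corollary 3, fix two depths not exceeding $L$. The probability of each partition of $\{1,\dots,n\}$ is a rational function of the parameters, with a denominator that does not vanish on the parameter space. Equality of the two laws for all $n$ is therefore a countable system of polynomial equations in finitely many variables. By Hilbert's basis theorem, finitely many of these equations imply the rest. Let $n_L$ be the largest sample size that they involve, over all pairs of depths. Equality of the laws at $n_L$ implies equality at all smaller sizes, and hence equality of the priors. Theorem 2 now applies. □

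### A.7 Proof of Theorem 3

If $(d,\alpha)\ne(d',\alpha')$, the ratio $g_W(n)/g_{W'}(n)$ tends to zero or to infinity. The statements on singularity therefore follow from Proposition 1.

For any two levels $A$ and $B$, the weights of $AB$ are a measurable function of three independent objects: the weights of $A$, the weights of $B$, and a sequence of uniform variables. Hence $\approx$ is preserved when consecutive letters of a word are replaced by an equivalent word. Write $\mathrm S(\sigma)=\mathrm{PY}(\sigma,0)$, and let $\mathrm S(1)$ be the empty word. By (5),

$$\mathrm S(\sigma)\mathrm S(s)\equiv\mathrm S(s\sigma),\qquad \mathrm D(c)\mathrm S(s)\approx\mathrm D(c)\,\mathrm{PY}(s,sc)\equiv\mathrm D(sc). \tag{18}$$

Every word of tame letters is thus equivalent to one of the form $\mathrm S(\alpha)\mathrm D(c_1)\cdots\mathrm D(c_d)$, where $c_1=\Delta$ if $\alpha=1$. It remains to prove that

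$$A\,\mathrm D(c)\approx A\,\mathrm D(c')\qquad\text{for all }c,c'>0 \tag{19}$$

whenever $A$ is a stable or Dirichlet letter. Each $c_j$ that is not at the root can then be replaced by 1.

If $A$ is Dirichlet, let $J$ be the jumps of the corresponding gamma process. If $A=\mathrm S(\sigma)$, let $J$ be stable jumps multiplied by an independent exponential variable $\zeta$. Let $q$ be the ranked sequence $(J_i/T)$. In both cases the law of $(q,T)$ is equivalent to the product of $A$ and Lebesgue measure on $(0,\infty)$. So the conditional law $A_c$ of $q$ given $T=c$ satisfies $A_c\approx A$ for almost every $c$.

Given $J$, let $G_i$ be independent gamma variables with shapes $J_i$ and unit rate. Let $p$ be the ranked sequence $(G_i/\sum_jG_j)$. Given $T=c$, the law of $p$ is that of the weights of $A_c\,\mathrm D(c)$.

Conditionally on $\zeta$ in the stable case, the jumps have an everywhere positive intensity density $\rho(s)$. The pairs $(J_i,G_i)$ then form a Poisson process with intensity

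$$\rho(s)\,\frac{x^{s-1}\mathrm e^{-x}}{\Gamma(s)}\,\mathrm ds\,\mathrm dx.$$

Its second marginal is a Lévy measure. By the marking theorem, given the $G_i$, the $J_i$ are independent with densities that are positive on $(0,\infty)$. Their sum is finite. One summand has a positive density, and the sum of the others has zero in its support. Hence the conditional law of $T$ is equivalent to Lebesgue measure on $(0,\infty)$.

It follows that the law of $(p,T)$ is equivalent to the product of the law of $p$ and Lebesgue measure. Thus, for all $c$ in a set $E$ of full measure, $A\,\mathrm D(c)$ is equivalent to the unconditional law of $p$. This proves (19) for $c,c'\in E$.

For arbitrary $c$ and $c'$, choose $s\in(0,1)$ such that both $c/s$ and $c'/s$ belong to $E$. By (18),

$$A\,\mathrm D(c)\approx A\,\mathrm D(c/s)\,\mathrm S(s)\approx A\,\mathrm D(c'/s)\,\mathrm S(s)\approx A\,\mathrm D(c').$$

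□

### A.8 Proof of Corollary 4

If no letter below the root is Dirichlet, Theorem 3 gives $W\approx\mathrm{PY}(\alpha,0)$ or $W\approx\mathrm D(\Delta)$. Otherwise, either $d\ge2$, or $d=1$ and $\alpha<1$. In both cases $K_n\to\infty$ and $K_n/\log n\to0$ almost surely.

By Gnedin & Pitman (2005, Theorem 12), a Gibbs–type partition is a mixture of partitions with finitely many blocks, Dirichlet partitions, conditioned stable partitions and the partition into singletons. Under each of these, almost surely, either $K_n$ is bounded or $\liminf K_n/\log n>0$. The two laws are therefore singular. □
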